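\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKE}{\ensuremath{\mathbf{LK}_{\mathcal E}}}
\newcommand{\LKI}{\ensuremath{\mathbf{LKI}}}
\newcommand{\LKT}{\ensuremath{\mathbf{LKI}^{\mathbb N}}}
\newcommand{\K}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathfrak D}
\newcommand{\M}{\mathfrak M}
\newcommand{\seq}{\vdash}
\newcommand{\impl}{\supset}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\up}{\mathit{up}}
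\newcommand{\dn}{\mathit{dn}}
\newcommand{\pre}{\mathit{pre}}

\title{A Cut-Reduction Theorem for First-Order Schemata\\ with Equality and Recursion through Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof schema is a finite recursive description of a sequence of \LK-proofs. We ask how far its cuts can be simplified if the result must again be a proof schema of the same end-sequent. We work in logic with equality, without quantifiers over the index sort, and we let predicate definitions pass bound variables to their recursive calls.

In this setting every proof schema can be transformed into one whose cut formulas are built by $\land$, $\lor$, $\exists$ and recursion from Boolean combinations of atoms and of instances of subformulas of the end-sequent and its definitions. No Skolemization is needed. The new schema has a single induction parameter, however the inductions were nested. For $\forall\exists$-assumptions and $\exists\forall$-conclusions, all cuts become existential.

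Recursion through quantifiers is necessary for this. Without it, quantifier alternation yields a strict hierarchy of proof schemata, already for Horn end-sequents. The lower bounds hold even with equality, nested inductions and all true sentences of arithmetic.

\smallskip
\noindent\textbf{Keywords:} Cut-elimination, induction, proof schemata, subformula property.
\end{abstract}

\section{Introduction}

By Gentzen's Hauptsatz, a provable first-order sequent can be proved from instances of its own subformulas. Induction destroys this property: the $\Pi_1$-theorems of Peano arithmetic need invariants of arbitrarily high quantifier complexity \cite[Section 2.2]{HW}. Dunchev, Leitsch, Rukhaia and Weller \cite{DLRW} proposed to regain cut-elimination by reading an inductive proof as a \emph{proof schema}, a recursively defined sequence of \LK-proofs, and they extended the method CERES \cite{BL} to such schemata.

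Their method needs a Skolemized end-sequent and a refutation schema, which has to be supplied separately. Its output is a recipe for computing the normal form of each instance, and is not itself a proof schema. Later work added Herbrand systems \cite{LPW,LL}, several parameters \cite{Lolic,LLM25} and stronger refutation calculi \cite{CLL}; a case that the original calculus did not handle is discussed in \cite{CL}. Herbrand systems can be computed for Skolemized schemata that have no quantified cuts \cite{LLM26}, and Herbrand instances can be extracted from cyclic proofs by higher-order recursion schemes \cite{AEL}. To our knowledge, none of this work answers the following question. \emph{If an arbitrary sequent has a proof schema, does it have one whose cuts are bounded in terms of the sequent?}

We show that the answer depends on one feature of the language. Call a recursive predicate definition \emph{binding} if a bound variable is passed to a recursive call. We work with equality and without quantifiers over the index sort, and we prove two theorems.
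\begin{itemize}
\item If binding definitions are allowed, every proof schema can be transformed into a one-parameter schema whose cuts are positive existential over Boolean combinations of atoms and instances of subformulas of the end-sequent and its definitions (Theorem~\ref{thm:main}).
\item If they are not allowed, then in general not even one quantifier alternation can be saved. For each $d\geq1$ there is a Horn sequent that has a schema of alternation level $d+1$ and none of level $d$ (Theorem~\ref{thm:hier}).
\end{itemize}
The first theorem reduces cuts without removing them, and the second shows that quantifier-free cuts and definitions do not suffice. The first theorem also addresses the first open problem of \cite{DLRW}: once equality is available, nested inductions can be expressed with one parameter. For proofs that do quantify over numbers in their lemmas, the same cut formulas suffice up to one true $\Pi_2$-sentence of pure arithmetic (Corollary~\ref{cor:full}).

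The main difficulty is that a schema has only finitely many variables, whereas ordinary cut-elimination introduces more and more eigenvariables as the parameter grows. Provability does depend on the number of available variables \cite{HHM}. We therefore translate the schema into a schema over Horn clauses whose \emph{terms} denote existential formulas in a fixed set of variables. Herbrand's theorem is applied to the translation, and its result is read back by a binding definition.

Several ingredients come from earlier work. For single proofs, the closest result known to us is Gordeev's cut-free formalization of logic with finitely many variables \cite{Gordeev}. Our translation is a Boolean-valued cut-elimination argument in the style of \cite{Avigad}. It uses conjugate operators \cite{JT} much as display logic \cite{Belnap} does. Existential recursive predicates were advocated as program invariants by Blass and Gurevich \cite{BG}. The lower bound combines the pebbling argument of Paterson and Hewitt \cite{PH} with a variant of the game induction principle of Skelley and Thapen \cite{ST}.

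Section~\ref{sec:not} fixes the calculi. Section~\ref{sec:ex} introduces the classes of cut formulas and a family of examples. In Section~\ref{sec:cert} we pass from schemata to Horn derivations, and in Section~\ref{sec:back} we return to schemata. Section~\ref{sec:main} assembles the reduction theorem, and Section~\ref{sec:hier} proves the hierarchy theorem.

\section{Notations and Definitions}\label{sec:not}

There are two sorts, $\omega$ (\emph{numeric}) and $\iota$ (\emph{individual}). Function and predicate symbols are either \emph{constant} or \emph{defined}. Equality for both sorts, $\top$ and $\bot$ are counted among the constant predicate symbols. The function symbols with numeric values are $0$, $s$, and defined symbols all of whose arguments are numeric. We write $t+1$ for $s(t)$.

Quantifiers range over $\iota$ only, except in the calculus \LKT\ below. Substitution renames bound variables when necessary. We do not use the schematic variables that \cite{DLRW} introduces for regularization. The merge of two sequents is written $S\circ T$.

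\begin{definition}[defined symbols]
Defined function and predicate symbols come with rules
\begin{align*}
\hat g(0,\bar x)&\to t_0, & \hat g(k+1,\bar x)&\to t_1[\hat g(k,\bar x)],\\
\hat P(0,\bar x)&\to \Phi_0, & \hat P(k+1,\bar x)&\to \Phi_1 .
\end{align*}
The variables $\bar x$ may have either sort. A right-hand side has no free variables beyond those on the left, and the other defined symbols in it have been defined earlier. The symbol $\hat g$ occurs on the right only as displayed. The symbol $\hat P$ does not occur in $\Phi_0$, and it occurs in $\Phi_1$ only in \emph{recursive calls} $\hat P(k,\bar t)$. We call $\Phi_0,\Phi_1$ the \emph{bodies} of $\hat P$. The definition is \emph{binding} if some recursive call contains a bound variable occurrence of $\Phi_1$.
\end{definition}

\begin{example}\label{ex:path}
The definition $\hat P(0,x)\to\top$, $\hat P(k+1,x)\to\exists y\,(E(x,y)\land\hat P(k,y))$ is binding. It says that an $E$-path of a given length starts at $x$. Definitions whose calls repeat the free formal parameters, as in \cite{DLRW}, are not binding. Neither are the quantifier-free definitions of \cite{CLL,LL}.
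\end{example}

The calculus \LKE\ has the rules of \LK\ and the axioms $A\seq A$ (for atoms $A$), $\seq\top$, $\bot\seq$ and $\seq t=t$. Its \emph{equality rule} infers $(t=t'\seq)\circ T[t']$ or $(t'=t\seq)\circ T[t']$ from $T[t]$. Its rule $\mathcal E$ replaces an instance of one side of a defining rule by the corresponding instance of the other side. Every sequent that is valid in first-order logic with equality has a cut-free proof (see e.g.\ \cite{BS}).

\begin{definition}[proof schema]
A \emph{proof schema} $\Psi$ consists of proof symbols $\psi_1,\dots,\psi_l$, sequents $S_i(n,\bar x)$, and \LKE-proofs $\pi_i$ of $S_i(0,\bar x)$ and $\nu_i$ of $S_i(k+1,\bar x)$. Besides axioms, the leaves of $\pi_i$ and $\nu_i$ may be \emph{links} $S_j(a,\bar t)$ with $j>i$. The leaves of $\nu_i$ may also be links $S_i(k,\bar t)$. The end-sequent of $\Psi$ is $S_1$. The schema has \emph{one parameter} if the first argument of every link contains no variable other than $k$.
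\end{definition}

The last condition is the restriction to $k$-proof links in \cite{DLRW}. A one-parameter schema may pass further numeric arguments along, but it cannot recurse on them. Unfolding the links and definitions at a numeral \emph{evaluates} a schema to an ordinary first-order proof.

The calculus \LKI\ extends \LKE\ by the rules
\[
\frac{A(j),\Gamma\seq\Delta,A(j+1)}{A(0),\Gamma\seq\Delta,A(t)}\ \mathrm{ind}
\qquad\quad
\frac{A(j+1),\Gamma\seq\Delta,A(j)}{A(t),\Gamma\seq\Delta,A(0)}\ \mathrm{ind}^-
\]
where $j$ does not occur in $\Gamma,\Delta,A(0)$. The formula $A$ is the \emph{invariant}. The calculus \LKT\ extends \LKI\ by numeric quantifiers (outside definitions) and by all true sentences of the numeric language as axioms.

PRA is quantifier-free primitive recursive arithmetic. We use Parsons' theorem \cite{Parsons}: if $C$ is primitive recursive and $I\Sigma_1$ proves $\forall n\exists w\,C(w,n)$, then PRA proves $C(\delta(n),n)$ for some primitive recursive $\delta$. We also use that Herbrand's theorem is provable in $I\Sigma_1$ \cite{HP}.

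\section{Quantified Cuts and Induction}\label{sec:ex}

We first describe the cuts that will remain after the reduction.

\begin{definition}[base]
A \emph{base} is a set $\K$ of formulas that contains all atoms with constant predicate symbols and is closed under subformulas, substitution and propositional connectives. If $\K$ contains some $\hat P$-atom, it must contain all $\hat P$-atoms and the bodies of $\hat P$.

The class $\exists\K$ is the least superset of $\K$ that is closed under $\land,\lor,\exists$ and under positive recursion: if the bodies of $\hat P$ are built by $\land,\lor,\exists$ from recursive calls and members of $\exists\K$, then all $\hat P$-atoms are in $\exists\K$.

A \emph{$\K$-sequent} $S(n)$ has no free variable other than $n:\omega$. Its antecedent formulas have the form $\forall\bar u\exists\bar v A$ and its succedent formulas have the form $\exists\bar u\forall\bar v A$, where $A\in\K$ and the blocks may be empty.
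\end{definition}

\begin{example}\label{ex:bases}
The formulas that are quantifier-free, together with all definitions on which they depend, form a base $\K_0$. A formula of $\exists\K_0$ evaluates to a formula built from quantifier-free ones by $\land,\lor,\exists$.

Every sequent $S(n)$ with no other free variable is a $\K_S$-sequent, where $\K_S$ is the least base containing its formulas. The members of $\K_S$ are Boolean combinations of atoms and of instances of subformulas of $S$ and its definitions. They contain only those defined predicates on which $S$ depends.
\end{example}

In the absence of binding definitions we measure formulas by quantifier alternation.

\begin{definition}[level]
Suppose that no definition is binding. Let $L_0\subseteq L_1\subseteq\cdots$ be the least classes with the following properties.
\begin{itemize}
\item $L_e$ contains the atoms with constant predicate symbols. It is closed under connectives and, in \LKT, under numeric quantifiers.
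\item $L_e$ contains all $\hat P$-atoms if it contains the bodies of $\hat P$ with the recursive calls replaced by $\top$.
\item If $\chi\in L_e$, then $\exists\bar y\chi$ and $\forall\bar y\chi$ are in $L_{e+1}$.
\end{itemize}
The \emph{level} of $\chi$ is the least $e$ with $\chi\in L_e$. The level of a schema is the maximal level of a formula in it.
\end{definition}

\begin{example}\label{ex:Sd}
Let $d\geq1$ and $h=d+1$. Let $H_d$ consist of the universal closures of the following Horn formulas, where $i<h$ and $o,c$ are individual constants.
\begin{align}
&P(o,u,u),\qquad P(z,l(u),v)\land P(z,r(u),w)\impl P(f(z),u,g(v,w)),\label{a1}\\
&K(z)\land P(z,x,w)\impl Q(x,w),\label{a2}\\
&F(x,x')\land E(x,y)\land Q(y,w)\impl E(x',\up(w))\land F(y,\up(w)),\label{a3}\\
&F(x,x')\land E(x',y')\land Q(y',w)\impl E(x,\dn(w))\land F(\dn(w),y'),\label{a4}\\
&F(x,x')\land W(x)\impl W(x'),\qquad F(x,x')\land W(x')\impl W(x),\label{a5}\\
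&T(f(z),x)\land Q(x,w)\impl T(z,\dn(w))\land F(\dn(w),x),\label{a6}\\
&A_0(x)\impl W(x),\qquad A_{i+1}(x)\impl E(x,b(x))\land B_i(b(x)),\label{a7}\\
&B_0(x)\land W(x)\impl\bot,\qquad B_{i+1}(x)\land E(x,y)\impl A_i(y),\label{a8}\\
&K(z)\impl T(z,c)\land B_h(c),\label{a9}\\
&T(o,x)\impl A_h(x).\label{a10}
\end{align}
With $\hat f(0,x)\to x$ and $\hat f(k+1,x)\to f(\hat f(k,x))$, let $S_d(n)$ be the sequent
\[H_d,\ K(\hat f(n,o))\seq{}.\]
Informally, there are $n+1$ games with move relation $E$, and $F$ is a bisimulation between neighbouring games. One player wins at one end of the chain and the other player wins at the other end.
\end{example}

\begin{proposition}\label{prop:upper}
$S_d(n)$ has a one-parameter proof schema of level $d+1$ that uses neither equality nor defined predicates.
\end{proposition}
\begin{proof}
Let $\chi_0(x)=W(x)$, $\chi_{i+1}(x)=\exists y(E(x,y)\land\neg\chi_i(y))$ and $\tau=\forall x\exists w\,Q(x,w)$. By induction on $i\leq h$, the formulas (\ref{a7}) and (\ref{a8}) imply $A_i(x)\impl\chi_i(x)$ and $B_i(x)\impl\neg\chi_i(x)$. Likewise (\ref{a3})--(\ref{a5}), $\tau$ and $F(x,x')$ imply $\chi_i(x)\leftrightarrow\chi_i(x')$. These implications have cut-free proofs.

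Let $\psi_3$ prove $H_d\seq\exists w\,P(\hat f(n,o),u,w)$ from (\ref{a1}), with links at $l(u)$ and $r(u)$. Let $\psi_2$ prove $H_d,\tau,T(\hat f(n,o),x)\seq\chi_h(x)$. Its base case is (\ref{a10}). Its step takes an eigenvariable $w$ with $Q(x,w)$, applies (\ref{a6}), links at $\dn(w)$ and cuts on $\chi_h(\dn(w))$. Finally, $\psi_1$ obtains $\tau$ from $\psi_3$ and (\ref{a2}), and then a contradiction from $\psi_2$ at $c$ and (\ref{a9}).
\end{proof}

We shall see that binding definitions reduce these cuts to existential ones, and that without them the level cannot be lowered.

\section{From Schemata to Certificates}\label{sec:cert}

Fix a base $\K$, a $\K$-sequent $S(n)$, and a list $\bar x=x_1,\dots,x_\kappa$ of individual variables that includes those of $S$. An expression is \emph{over $\bar x$} if all its individual variables, free or bound, are in $\bar x$. Let $\bar x'$ be a disjoint copy of $\bar x$.

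\subsection{Descriptions}

A \emph{transition} $\alpha$ is a conjunction of equations between individual terms over $\bar x,\bar x'$. Its \emph{converse} $\breve\alpha$ arises by exchanging $\bar x$ and $\bar x'$. A substitution $\sigma$ of terms over $\bar x$ for $\bar x$ is identified with the transition $\bigwedge_i x_i'=x_i\sigma$. For $Y\subseteq\bar x$, we write $\exists Y$ for the transition $\bigwedge_{x_i\notin Y}x_i'=x_i$.

\begin{definition}[description]
\emph{Descriptions} are the individual terms of a new two-sorted language. It has the same numeric terms as before, a unary predicate $R$, and the following constant function symbols:
\begin{itemize}
\item a symbol $[A]$ for each $A\in\K$ over $\bar x$,
\item a symbol $\dia\alpha$ with one individual argument for each transition $\alpha$,
\item binary symbols $\sqcap$ and $\sqcup$.
\end{itemize}
In addition, $[A]$ and $\dia\alpha$ have one numeric argument for each numeric variable of $A$ or $\alpha$. We suppress these arguments.

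To each individual variable $X$ of the new language assign a $\kappa$-ary predicate symbol, also written $X$. A description $p$ then denotes a formula $p^\flat(\bar x)$:
\begin{gather*}
X^\flat=X(\bar x),\qquad [A]^\flat=A,\qquad (\dia\alpha p)^\flat=\exists\bar x'(\alpha\land p^\flat(\bar x')),\\
(p\sqcap q)^\flat=p^\flat\land q^\flat,\qquad (p\sqcup q)^\flat=p^\flat\lor q^\flat .
\end{gather*}
Here the numeric arguments are substituted into $A$ and $\alpha$.
\end{definition}

\begin{example}
Let $\sigma$ exchange $x_1$ and $x_2$. The descriptions $p_0=[\top]$ and $p_{i+1}=\dia{\exists x_2}([E(x_1,x_2)]\sqcap\dia\sigma p_i)$ denote formulas equivalent to the path formulas of Example~\ref{ex:path}.
\end{example}

The intended meaning of $R(p)$ is that $p^\flat$ has been refuted.

\begin{definition}[clauses and certificates]\label{def:cert}
Let $C$ be a possibly empty sequent of numeric equations. The clause $C\circ(R(q_1),\dots,R(q_r)\seq R(p))$ is \emph{admissible} if
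\[C\circ(\exists\bar x\,p^\flat\seq\exists\bar x\,q_1^\flat,\dots,\exists\bar x\,q_r^\flat)\]
has a cut-free \LKE-proof. The \emph{$S$-clauses} are
\[R(Z\sqcap\dia{\exists\bar v}[A])\seq R(Z)\qquad\text{and}\qquad R(Z\sqcap\dia{\exists\bar v}[\neg A])\seq R(Z),\]
the first for each antecedent formula $\forall\bar u\exists\bar vA$ of $S$, the second for each succedent formula $\exists\bar u\forall\bar vA$.

Let $\Hc$ be a finite set of admissible clauses. An \emph{$\Hc$-certificate for $\gamma\in\N$} is a finite sequence of ground descriptions, with numerals as numeric arguments, that ends in $[\top]$. Each member $p$ is annotated with a ground clause $C\circ(R(q_1),\dots,R(q_r)\seq R(p))$ such that the sequent $C$ is false and $q_1,\dots,q_r$ occur earlier. This clause must be an instance of a clause in $\Hc$, or of an $S$-clause with $n=\gamma$. We write $\Cert_\Hc(w,n)$ for the primitive recursive relation ``$w$ codes an $\Hc$-certificate for $n$''.
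\end{definition}

\subsection{A Boolean-Valued Interpretation}

Descriptions contain negation only inside the brackets $[A]$. We now recover full classical logic from them. A \emph{model} is any structure for the new language that satisfies the defining equations of the numeric functions and all admissible clauses. It need not satisfy induction.

A description is \emph{linear} if it is built from one occurrence of a variable $X$ by the operations $\dia\alpha(\cdot)$ and $[A]\sqcap(\cdot)$.

\begin{lemma}\label{lem:alg}
For every model there are a complete, possibly trivial, Boolean algebra $\B$ and a map $p\mapsto|p|$ from its individuals to $\B$ such that, under every assignment:
\begin{enumerate}
\item[(a)] Every element of $\B$ is a join of elements $|p|$, and $|p|=0$ iff $R(p)$. The map sends $\sqcap,\sqcup,[\top]$ to $\land,\lor,1$.
\item[(b)] If $p^\flat\seq q^\flat$ has a cut-free proof, then $|p|\leq|q|$.
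\item[(c)] The operator $\dia\alpha b=\bigvee\{|\dia\alpha p|:|p|\leq b\}$ preserves all joins, and $\dia\alpha|p|=|\dia\alpha p|$. Moreover, $\dia\alpha b\land c=0$ iff $b\land\dia{\breve\alpha}c=0$.
\item[(d)] If $p(X),q(X)$ are linear and $p^\flat\seq q^\flat$ has a cut-free proof, then $p(b)\leq q(b)$ for all $b\in\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p\perp q$ for $R(p\sqcap q)$. Write $p\leq q$ if $q\perp z$ implies $p\perp z$ for all $z$. If $p^\flat\seq q^\flat$ has a cut-free proof, then $R(q\sqcap Z)\seq R(p\sqcap Z)$ is admissible, so $p\leq q$.

Further admissible clauses say that $\perp$ is symmetric, that $p\sqcap q\perp z$ iff $p\perp q\sqcap z$, that $R(p)$ implies $p\perp z$, and that $p\perp p$ implies $R(p)$. Hence $\sqcap$ is monotone. The quotient of the preorder is therefore a semilattice with meet $\sqcap$ and top $[\top]$, whose least element is $\{p:R(p)\}$. By the definition of $\leq$, its nonzero part is separative. So it embeds densely in a complete Boolean algebra \cite[Theorem 14.10]{Jech}, and a dense embedding preserves meets. Also, $p\sqcup q\perp z$ iff $p\perp z$ and $q\perp z$, which gives $|p\sqcup q|=|p|\lor|q|$. This proves (a) and (b).

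The formulas $\exists\bar x(\dia\alpha X\sqcap Y)^\flat$ and $\exists\bar x(X\sqcap\dia{\breve\alpha}Y)^\flat$ are logically equivalent. Thus $\dia\alpha p\perp q$ iff $p\perp\dia{\breve\alpha}q$. It follows that $\dia\alpha$ is monotone on individuals, so that $\dia\alpha|p|=|\dia\alpha p|$. By density and infinite distributivity, the equivalence extends to all $b,c\in\B$. Hence $\dia\alpha$ has the right adjoint $\neg\dia{\breve\alpha}\neg$ and preserves joins.

In (d), both sides preserve all joins, and the inequality holds for $b=|z|$ by (b).
\end{proof}

We note two consequences. First, each substitution operator $\dia\sigma$ is a complete Boolean homomorphism. Indeed $\dia\sigma1=1$ by (b), and $\dia{\breve\sigma}\dia\sigma b\leq b$ by (d), so $\dia\sigma b\land\dia\sigma\neg b=0$ by (c). Second, the fixed points of $\dia{\exists Y}$ form a complete subalgebra. Indeed, by (d) this operator is inflationary and equals its converse, so by (c) its fixed points are closed under joins and complements.

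Call a defined predicate \emph{foreign} if its atoms are not in $\K$. We consider finitely many defined predicates. We assume that their bodies are over $\bar x$ and that their formal individual parameters are initial segments of $\bar x$. For each foreign $\hat P$, add to the new language a predicate $\hat P^*$ with the same numeric arguments and one individual argument.

\begin{definition}[value of a formula]
Given a model and a numeric assignment, define $\val F\in\B$ for formulas $F$ over $\bar x$:
\begin{itemize}
\item $\val A=|[A]|$ for atoms $A\in\K$;
\item $\val{\hat P(\bar a,t_1,\dots,t_r)}=\dia{\bigwedge_{i\leq r}x_i'=t_i}\,\bigvee\{|p|:\hat P^*(\bar a,p)\}$ for foreign $\hat P$, where $\bar a$ lists the numeric arguments;
\item connectives are interpreted by the operations of $\B$;
\item $\val{\exists xF}=\dia{\exists x}\val F$ and $\val{\forall xF}=\neg\dia{\exists x}\neg\val F$.
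\end{itemize}
A sequent $\Gamma\seq\Delta$ \emph{holds} if $\val{\bigwedge\Gamma\impl\bigvee\Delta}=1$.
\end{definition}

For a set $I$ of individuals, we have $|X|\leq\neg\bigvee_{Y\in I}|Y|$ iff $R(X\sqcap Y)$ for all $Y\in I$. By repeated use of this equivalence we obtain a first-order formula $X\Vdash F$ that expresses $|X|\leq\val F$ in every model. It has no numeric quantifiers, and $\hat P^*$ occurs in it only with the numeric arguments that $\hat P$ has in $F$. Therefore
\[\hat P^*(0,\bar m,X)\to X\Vdash\Phi_0,\qquad \hat P^*(k+1,\bar m,X)\to X\Vdash\Phi_1\]
is a legitimate definition. From now on, models must satisfy these rules as well.

\begin{lemma}\label{lem:subst}
For formulas over $\bar x$ the following hold.
\begin{enumerate}
\item[(a)] $\val A=|[A]|$ for all $A\in\K$. A numeric equation has value $1$ if it is true in the model, and value $0$ otherwise.
\item[(b)] For numeric $m$, the value of $F\{m\leftarrow a\}$ is the value of $F$ when $m$ is assigned the value of $a$.
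\item[(c)] If no variable of $Y$ is free in $F$, then $\dia{\exists Y}\val F=\val F$.
\item[(d)] If $F'$ equals $F\sigma$ up to renaming of bound variables, then $\val{F'}=\dia\sigma\val F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (a) follows by induction on $A$ from Lemma~\ref{lem:alg}(a)--(c). For example, $|[A]|$ and $|[\neg A]|$ are complementary, and so are $|[\forall xA]|$ and $|\dia{\exists x}[\neg A]|$. The second claim follows from the admissible clauses
\[a=a',\,R([a=a']\sqcap Z)\seq R(Z)\qquad\text{and}\qquad{}\seq a=a',\,R([a=a']).\]

We prove (b), (c) and (d), in this order, by induction on $F$. For atoms they are instances of Lemma~\ref{lem:alg}(b) and (d). Connectives are handled by the two consequences noted above. The quantifier step is immediate in (b). In (c) it follows because $\dia{\exists Y}\dia{\exists x}=\dia{\exists x}\dia{\exists(Y\setminus\{x\})}$.

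For (d), let $F=\exists xG$ and $F'=\exists yG'$. Then $G'$ is a variant of $G\sigma'$, where $\sigma'$ sends $x$ to $y$ and otherwise agrees with $\sigma$. Moreover, $y$ does not occur in $z\sigma$ for any free variable $z$ of $F$. Let $Y$ consist of the members of $\bar x$ that are not free in $G$. Then $\dia{\exists y}\dia{\sigma'}\dia{\exists Y}X$ and $\dia\sigma\dia{\exists x}\dia{\exists Y}X$ denote logically equivalent formulas. By (c) and Lemma~\ref{lem:alg}(d),
\[\val{F'}=\dia{\exists y}\dia{\sigma'}\dia{\exists Y}\val G=\dia\sigma\dia{\exists x}\dia{\exists Y}\val G=\dia\sigma\val F .\]
The case of $\forall$ is dual.
\end{proof}

\begin{lemma}\label{lem:sound}
In every model and under every numeric assignment, the axioms of \LKE\ over $\bar x$ hold. Inferences and individual substitutions over $\bar x$ preserve holding.
\end{lemma}
\begin{proof}
For axioms use Lemma~\ref{lem:alg}(b), and for substitutions use Lemma~\ref{lem:subst}(d). The propositional and structural rules, including cut, are sound in every Boolean algebra.

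The rule $\exists\colon r$ is sound because $\dia{x\leftarrow t}b\leq\dia{\exists x}b$. For $\exists\colon l$, the premise says $\val{F\{x\leftarrow y\}}\leq c$, where $\dia{\exists y}c=c$ by Lemma~\ref{lem:subst}(c). Applying $\dia{\exists y}$ and renaming the bound variable gives $\val{\exists xF}\leq c$. The rules for $\forall$ are dual.

The equality rule for individuals is sound because $|[t=t']|\land\dia{x\leftarrow t}b\leq\dia{x\leftarrow t'}b$ by Lemma~\ref{lem:alg}(d). For numeric terms it is sound by Lemma~\ref{lem:subst}(a) and (b).

It remains to check that an $\mathcal E$-step preserves the value of the subformula concerned. For a step on a term, use Lemma~\ref{lem:alg}(b) and (d) and the numeric defining equations. For a step on a predicate of $\K$, use Lemma~\ref{lem:subst}(a) and Lemma~\ref{lem:alg}(b). For foreign $\hat P$, the rule for $\hat P^*$ and Lemma~\ref{lem:subst}(c) give
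\[\val{\hat P(k+1,\bar m,x_1,\dots,x_r)}=\dia{\exists\{x_{r+1},\dots,x_\kappa\}}\val{\Phi_1}=\val{\Phi_1}.\]
The same holds for $\Phi_0$. The instances follow by Lemma~\ref{lem:subst}(b) and (d).
\end{proof}

\subsection{Extraction of Certificates}

\begin{proposition}\label{prop:extract}
If $S(n)$ has a proof schema, then for some list $\bar x$ there are a finite set $\Hc$ of admissible clauses and a primitive recursive $\delta$ such that {\rm PRA} proves $\Cert_\Hc(\delta(n),n)$.
\end{proposition}
\begin{proof}
Let $\Psi$ be the schema. Choose $\bar x$ so that $\Psi$, its definitions and the contexts $T[x]$ of its equality inferences are over $\bar x$. For each $S_i$, let $S_i^*(n,\bar m)$ be the formula of the new language saying that $S_i$ holds. Its free variables are all numeric.

By Lemmas~\ref{lem:subst}(b) and~\ref{lem:sound}, in every model the formulas $S_j^*(\bar a)$ corresponding to the links of $\nu_i$ imply $S_i^*(k+1,\bar m)$. The analogous statement holds for $\pi_i$. Let $H_S(n)$ list the $S$-clauses, written as formulas and closed by $\forall Z$. If they are true in a model, then all antecedent formulas of $S$ have value $1$ and all succedent formulas have value $0$. Hence $H_S(n)$ and $S_1^*(n)$ imply that $\B$ is trivial, that is, $R([\top])$.

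Each of these implications has an \LKE-proof from instances of admissible clauses. To see this, regard the numeric variables as constants. Take all instances, by numeric terms, of the admissible clauses and the defining rules, and close them universally over $\iota$. Any structure satisfying these sentences becomes a model when its numeric sort is restricted to the values of terms. The restriction changes no truth value, since there are no numeric quantifiers and no functions from individuals to numbers. By compactness, finitely many of the sentences yield the implication. Take a cut-free proof of this fact and cut the sentences away.

These proofs form a proof schema $\Psi^*$ of $H_S(n)\seq R([\top])$ whose additional axioms are instances of a finite set $\Hc$ of admissible clauses.

We now argue in $I\Sigma_1$. Given $n$, evaluate $\Psi^*$ and replace equations between numerals by their truth values. Evaluation is a primitive recursion with substitution in the parameters. Its correctness follows by $\Pi_1$-induction, for one symbol after another. The result is a first-order proof of $R([\top])$ from universal Horn sentences. These are $H_S(n)$ and numeral instances of clauses of $\Hc$ whose part $C$ is false.

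By Herbrand's theorem, finitely many ground instances of these sentences and of equality axioms imply $R([\top])$ propositionally. List the atoms that forward chaining derives from the clause instances. Making exactly these $R$-atoms true, and reading equality as syntactic identity, satisfies all the instances. So $R([\top])$ is in the list, and we have a certificate. Thus $I\Sigma_1$ proves $\forall n\exists w\,\Cert_\Hc(w,n)$, and Parsons' theorem supplies $\delta$.
\end{proof}

\section{From Certificates to Schemata}\label{sec:back}

\subsection{Reading a Certificate}

A \emph{$\K$-proof} is an \LKI-proof whose cut formulas and invariants are in $\exists\K$. Such proofs are closed under substitution. Every theorem of PRA has a $\K$-proof, since numeric formulas belong to $\K$. The successor axioms follow from the predecessor function $\pre$ and the predicate $\hat Z(0)\to\top$, $\hat Z(k+1)\to\bot$.

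\begin{proposition}\label{prop:read}
For every finite set $\Hc$ of admissible clauses, the sequent $(\Cert_\Hc(w,n)\seq)\circ S(n)$ has a $\K$-proof.
\end{proposition}
\begin{proof}
Let $g$ range over $[\top]$ and the finitely many description symbols in $\Hc$ and in the $S$-clauses. Code an application of $g$ by the tuple $g^\#(c_1,\dots,c_r)$ consisting of a tag for $g$ and the arguments or their codes. We choose the coding so that, provably in PRA, a tuple $c$ determines and exceeds its components $(c)_i$. Every description $p(\bar m,\bar X)$ thus yields a numeric term $p^\#(\bar m,\bar c)$. Define
\begin{align*}
\hat V(0,c,\bar x)&\to\bot,\\
\hat V(k+1,c,\bar x)&\to(c<k\land\hat V(k,c,\bar x))\\
&\qquad\lor\Bigl(c=k\land\bigvee_g\bigl(c=g^\#((c)_1,\dots,(c)_r)\land G_g\bigr)\Bigr).
\end{align*}
Here $G_g$ is the formula denoted by an application of $g$, with $(c)_i$ for a numeric argument in place $i$, and with the predicate $\hat V(k,(c)_i,\cdot)$ for an individual argument in place $i$. For $g=\dia\alpha$ the recursive call contains the bound variables $\bar x'$. All $\hat V$-atoms are in $\exists\K$.

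Write $U(c,\bar x)$ for $\hat V(c+1,c,\bar x)$. The sequents
\[\hat V(k,c,\bar x)\seq U(c,\bar x)\qquad\text{and}\qquad c<k,\ U(c,\bar x)\seq\hat V(k,c,\bar x)\]
have $\K$-proofs. For the first use $\mathrm{ind}^-$ with the invariant $\hat V(k,c,\bar x)$. For the second use $\mathrm{ind}$ with the invariant $\neg\,c<k\lor\hat V(k,c,\bar x)$. In both steps, the case $c=k$ is handled by the equality rule.

Components are smaller than tuples, and the formulas $G_g$ are positive in $\hat V$. Induction on the fixed description $p$ therefore gives $\K$-proofs of both directions of
\begin{equation}\label{eq:tarski}
U(p^\#(\bar m,\bar c),\bar x)\ \dashv\vdash\ p^\flat\{X_i\leftarrow U(c_i,\cdot)\}.
\end{equation}

Write $\Sat(c)$ for $\exists\bar x\,U(c,\bar x)$. For a clause of $\Hc$, substitute $U(c_i,\cdot)$ for $X_i$ in the cut-free proof that witnesses its admissibility. With (\ref{eq:tarski}) we obtain a $\K$-proof of
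\begin{equation}\label{eq:step}
C\circ\bigl(\Sat(p^\#)\seq\Sat(q_1^\#),\dots,\Sat(q_r^\#)\bigr)\circ S(n).
\end{equation}
For an $S$-clause $R(q)\seq R(p)$, the sequent $(\exists\bar x\,p^\flat\seq\exists\bar x\,q^\flat)\circ S(n)$ is valid and so has a cut-free proof. Hence (\ref{eq:step}) has a $\K$-proof for these clauses too.

Let $\ell(w)$ be the length of the sequence coded by $w$, and let $w_0,w_1,\dots$ be the codes of its descriptions. Define
\[\hat O(0,w)\to\bot,\qquad \hat O(i+1,w)\to\hat O(i,w)\lor\Sat(w_i).\]
The rule $\mathrm{ind}$ with the invariant $\neg\,j<i\lor\hat O(i,w)$ gives $j<i,\Sat(w_j)\seq\hat O(i,w)$.

Assume $\Cert_\Hc(w,n)$ and $i<\ell(w)$. Then PRA proves a finite disjunction with one case for each clause: $C$ is false, $w_i=p^\#(\bar m,\bar c)$, and each $q_e^\#(\bar m,\bar c)$ equals some $w_{j_e}$ with $j_e<i$. Here $\bar m,\bar c,j_e$ are primitive recursive in $w,i,n$. By (\ref{eq:step}) we obtain
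\[\bigl(\Cert_\Hc(w,n),\ i<\ell(w),\ \Sat(w_i)\seq\hat O(i,w)\bigr)\circ S(n).\]
Now $\mathrm{ind}^-$ with the invariant $i\leq\ell(w)\land\hat O(i,w)$ yields
\[\bigl(\Cert_\Hc(w,n),\ \hat O(\ell(w),w)\seq{}\bigr)\circ S(n).\]
A certificate ends in $[\top]$, and $\seq\Sat([\top]^\#)$ follows from (\ref{eq:tarski}). So $\Cert_\Hc(w,n)\seq\hat O(\ell(w),w)$ has a $\K$-proof, and a last cut finishes the argument.
\end{proof}

\subsection{Reduction to One Parameter}

The proof just constructed contains nested inductions. The obvious way to merge them is a pairing function, but the usual verification of a pairing function needs nested inductions itself. We avoid this circle by a special enumeration.

\begin{proposition}\label{prop:one}
If $S(n)$ has a $\K$-proof, then it has a one-parameter proof schema with cut formulas in $\exists\K$.
\end{proposition}
\begin{proof}
Call a sequent $T$ \emph{good} if $T\theta$ has such a schema for every substitution $\theta$ that replaces all numeric variables by terms in the single variable $n$. Free individual variables become further arguments of the proof symbols. We show that all sequents of a $\K$-proof are good.

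Axioms are good. For an \LKE-inference with good premises, take a new proof symbol. Its base and step proofs consist of the $\theta$-instance of this inference, at $0$ and at $k+1$, below links to the schemata of the premises.

Consider an $\mathrm{ind}$-inference with a good premise; the case of $\mathrm{ind}^-$ is symmetric. After applying $\theta$, write $T(n)$ for its context, $A(n,j)$ for its invariant and $b(n)$ for its term $t$. We enumerate the pairs $(n,j)$ with $j\leq b(n)$ as $(I(z),J(z))$. Define
\begin{align*}
0\oplus y&\to y, & (i+1)\oplus y&\to s(i\oplus y),\\
y\ominus0&\to y, & y\ominus(i+1)&\to\pre(y\ominus i),\\
\mathit{if}(0,y,y')&\to y, & \mathit{if}(i+1,y,y')&\to y',\\
a(0)&\to0, & a(i+1)&\to s(c(i)),\\
I(0)&\to0, & I(z+1)&\to\mathit{if}(r(z),I(z)+1,I(z)),\\
J(0)&\to0, & J(z+1)&\to\mathit{if}(r(z),0,J(z)+1),
\end{align*}
where $c(i)$ abbreviates $b(i)\oplus a(i)$, and $r(z)$ abbreviates $(a(I(z))\oplus b(I(z)))\ominus z$. Each of the following sequents is proved by recursion on $i$. In every link, the first argument contains no variable but $i$.
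\begin{enumerate}
\item[(i)] $\seq i=0,\ i=s(\pre(i))$.
\item[(ii)] $\seq i\oplus0=i$ and $\seq i\oplus s(y)=s(i\oplus y)$.
\item[(iii)] $\seq(i\oplus y)\ominus i=y$.
\item[(iv)] $r(z)=i\oplus y\seq I(i\oplus z)=I(z)\land J(i\oplus z)=i\oplus J(z)\land r(i\oplus z)=y$.
\item[(v)] $\seq I(a(i))=i\land J(a(i))=0$.
\item[(vi)] $\seq I(c(i))=i\land J(c(i))=b(i)\land r(c(i))=0$.
\end{enumerate}
Items (i) and (ii) are immediate. The steps of (iii) and (iv) use (ii) at $i$ and the recursive link with $s(y)$ for $y$. In (iv) this gives $r(i\oplus z)=s(y)$, so the next step keeps $I$, increases $J$ and decreases $r$.

For (v) and (vi), assume (v) at $i$. By (iii) at $a(i)$ and (ii) at $b(i)$, we have $r(a(i))=b(i)\oplus0$. Then (iv) at $b(i)$, with $z=a(i)$ and $y=0$, gives (vi) at $i$. The definitions now give (v) at $i+1$. This proves (v), and repeating the argument proves (vi).

Next we prove, by recursion on $z$,
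\[\bigl(A(I(z),0)\seq A(I(z),J(z))\bigr)\circ T(I(z)).\]
The base case is an identity with weakenings. In the step, use (i) at $r(z)$. If $r(z)=0$, then $J(z+1)=0$, and the sequent is again an identity. Otherwise $I(z+1)=I(z)$ and $J(z+1)=J(z)+1$. The instance of the premise at $(I(z),J(z))$ has a schema, because the premise is good. Cut a link to this schema against the recursive link, on $A(I(z),J(z))$, and apply the equality rule.

Finally, a link at $c(n)$, item (vi) and the equality rule give $(A(n,0)\seq A(n,b(n)))\circ T(n)$. All new cuts are on numeric formulas or on instances of $A$.
\end{proof}

This construction introduces no predicates. Taking for $\K$ the set of all formulas, we see that arbitrarily nested inductions in \LKI\ reduce to one parameter, with or without binding definitions.

\section{The Cut-Reduction Theorem}\label{sec:main}

The transformation has three phases. We translate the schema into a schema over Horn clauses and extract certificates, we read the certificates by existential predicates, and we merge the inductions.

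\begin{theorem}\label{thm:main}
Let $\K$ be a base and let $S(n)$ be a $\K$-sequent. For proof schemata with equality and binding definitions, as in Section~\ref{sec:not}, the following are equivalent.
\begin{enumerate}
\item[(a)] $S(n)$ has a proof schema.
\item[(b)] There are a finite set $\Hc$ of admissible clauses and a primitive recursive $\delta$ such that {\rm PRA} proves $\Cert_\Hc(\delta(n),n)$.
\item[(c)] $S(n)$ has a one-parameter proof schema all of whose cut formulas are in $\exists\K$.
\end{enumerate}
If $\K$ is decidable, a schema as in (c) can be computed from a schema as in (a).
\end{theorem}
\begin{proof}
Proposition~\ref{prop:extract} shows that (a) implies (b). Assume (b). Substitute $\delta(n)$ for $w$ in Proposition~\ref{prop:read}, and cut with the theorem of PRA. This gives a $\K$-proof of $S(n)$, and Proposition~\ref{prop:one} gives (c). Clearly (c) implies (a). Correctness of a schema is decidable, so the last claim follows by search.
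\end{proof}

For $\K=\K_S$ (Example~\ref{ex:bases}), the theorem applies to every end-sequent $S(n)$ and gives the subformula property announced in the introduction. For $\K=\K_0$, it says that existential lemmas suffice to derive $\exists\forall$-conclusions from $\forall\exists$-assumptions. In particular, all sequents $S_d(n)$ have schemata with existential cuts. The theorem also covers input schemata whose evaluated cuts have unboundedly many alternations.

Numeric quantifiers in lemmas add only arithmetical strength, in the following sense.

\begin{corollary}\label{cor:full}
A $\K$-sequent $S(n)$ is provable in \LKT\ iff there is a primitive recursive relation $C$ such that $\forall n\exists w\,C(w,n)$ is true and $(C(w,n)\seq)\circ S(n)$ has a $\K$-proof.
\end{corollary}
\begin{proof}
The direction from right to left is clear. For the converse, interpret numeric quantifiers by joins and meets in $\B$. Lemmas~\ref{lem:subst} and~\ref{lem:sound} extend to these formulas because the operators preserve joins. Holding remains first-order expressible.

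Consider the following finitely many sentences about the given proof.
\begin{itemize}
\item Each axiom of \LKE\ holds, and each arithmetical axiom holds if it is true.
\item Each inference other than induction preserves holding under all numeric assignments.
\item For each induction, the conclusion holds with $0$ for $t$. If it holds with $j$ for $t$ and the premise holds, then it holds with $j+1$ for $t$. If it holds for all $j$, then it holds for $t$.
\item If $S(n)$ holds and $H_S(n)$ is true, then $R([\top])$.
\end{itemize}
These are true in all models. By compactness they follow from the defining rules and a finite set $\Hc$ of admissible clauses.

Given $\gamma\in\N$, take the structure consisting of $\N$ and the ground descriptions. Let $R$ be the least set closed under $\Hc$ and the $S$-clauses at $\gamma$, and interpret the predicates $\hat P^*$ by recursion. This structure satisfies induction and true arithmetic, so every sequent of the proof holds in it. Hence $R([\top])$, and $\gamma$ has an $\Hc$-certificate. Now take $C=\Cert_\Hc$ and apply Proposition~\ref{prop:read}.
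\end{proof}

\section{Schemata without Binding Definitions}\label{sec:hier}

In this section no definition is binding. We fix $d\geq1$ and $h=d+1$, and use the symbols of Example~\ref{ex:Sd}. We shall build a structure that falsifies $S_d$ at a nonstandard number but satisfies induction for $L_h$.

\subsection{The Structure}

Take a forest whose nodes have a \emph{height} in $\{0,\dots,h\}$ and a \emph{kind}, $A$ or $B$. The roots have height $h$, and there are infinitely many of each kind. Every node of positive height has infinitely many children of kind $A$. It has infinitely many children of kind $B$ if its own kind is $A$, and none otherwise. A node is \emph{bad} if the root of its tree has kind $B$.

For $N\geq1$ we define a structure $\M_N$ with numeric sort $\N$. The \emph{positions} are the expressions ${\downarrow}a$ and ${\uparrow}a$ for binary words $a$ with $|a|\leq N$, where ${\downarrow}a={\uparrow}a$ if $|a|=N$. The individuals are the \emph{counters} $0,1,2,\dots$ and the triples $(x,j,p)$ of a node $x$, a \emph{layer} $j\in\N$ and a position $p$. We write $x^j$ for $(x,j,{\downarrow}\varepsilon)$. The \emph{shape} of a counter is the counter itself, and the shape of a triple is its position.

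Let $o$ be the counter $0$, and let $c=x_0^N$ for a root $x_0$ of kind $B$. The other functions of $H_d$ return their first argument, except in these cases:
\begin{itemize}
\item $f$ is the successor on counters;
\item $l(x,j,{\downarrow}a)=(x,j,{\downarrow}a0)$ and $r(x,j,{\downarrow}a)=(x,j,{\downarrow}a1)$ if $|a|<N$;
\item $g((x,j,{\uparrow}a0),(x',j',{\uparrow}a1))=(x,j,{\uparrow}a)$;
\item $\up(x,j,{\uparrow}\varepsilon)=x^{j+1}$ and $\dn(x,j,{\uparrow}\varepsilon)=x^{\max(j-1,0)}$;
\item $b(x^j)=y^j$ for a fixed child $y$ of $x$ of kind $B$, if $j\in\{0,N\}$ and there is one.
\end{itemize}
The atom $P(z,u,w)$ is true unless $z$ is a counter, $u=(x,j,{\downarrow}a)$ with $z+|a|=N$, and $w\neq(x,j,{\uparrow}a)$. The atom $Q(u,w)$ is true iff $P(N,u,w)$ is. The remaining true atoms are:
\begin{itemize}
\item $K(N)$, all $F(x^j,x^{j+1})$, and $E(x^j,y^j)$ for children $y$ of $x$;
\item $T(j,x^j)$ for roots $x$, and $W(x^j)$ for $x$ of height $0$ and kind $A$;
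\item $A_i(x^j)$ or $B_i(x^j)$, according to the kind of $x$, for $x$ of height $i$ and $j\in\{0,N\}$.
\end{itemize}
Any further constant function symbols have the value $0$, and any further constant predicates are empty. Defined functions are interpreted by recursion.

Formulas (\ref{a1})--(\ref{a9}) are true in $\M_N$. For the second formula of (\ref{a1}), the conclusion can only fail if $u=(x,j,{\downarrow}a)$ with $z+1+|a|=N$. In that case the premises force $v=(x,j,{\uparrow}a0)$ and $w=(x,j,{\uparrow}a1)$. For (\ref{a3}), (\ref{a4}) and (\ref{a6}), note that $Q(y^j,w)$ forces $w=(y,j,{\uparrow}\varepsilon)$. The rest is immediate. Formula (\ref{a10}) fails exactly at the bad roots in layer $0$.

A \emph{$w$-program} is a finite sequence of assignments to $w$ registers. Each assignment copies a register or applies a constant function symbol to registers and numerals. For every individual term there is a $w$ such that, for all values of its numeric variables, some $w$-program computes it. Indeed, a primitive recursion needs registers only for its parameters, for one accumulator, and for the evaluation of $t_0$ and $t_1$.

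\begin{lemma}\label{lem:pebble}
Run a $w$-program in $\M_N$, where $N>2w$. The shapes of the results depend only on the shapes of the inputs. Each result that is a triple has an \emph{origin}, which is an input or $c$. Its node and layer arise from those of the origin by applications of $b$ and at most one step $\up$ or $\dn$. The choice of the origin and the sequence of these operations depend only on the shapes of the inputs.
\end{lemma}
\begin{proof}
Trace the result back through first arguments. All claims are clear except for the bound of one step. Between two steps, the position has to pass from ${\downarrow}\varepsilon$ to ${\uparrow}\varepsilon$. This needs applications of $g$ with second arguments at all positions ${\uparrow}0^i1$ for $i<N$.

In the tree of the positions ${\uparrow}a$, these are the roots of disjoint subtrees of heights $0,\dots,N-1$. More than $w$ of the subtrees have height at least $w$. So one of these contains no position of an input. Call a position of this subtree \emph{pebbled} while some register has it. An inner position can become pebbled only when both its children are pebbled.

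As in \cite{PH}, consider the first moment at which every path from the root of the subtree to a leaf contains a pebbled position. The last assignment pebbled a leaf whose path is otherwise free. Each of the at least $w$ subtrees hanging off this path must then contain a pebbled position. This needs $w+1$ registers, a contradiction.
\end{proof}

Let $\M$ be a nonprincipal ultraproduct of the $\M_N$. Let ${}^*\N$ be its numeric sort, and let $\nu\in{}^*\N$ be the class of the sequence $(N)_N$. A set is \emph{internal} if it is an ultraproduct of sets. Internal subsets of ${}^*\N$ satisfy induction. The description of the forest carries over to its ultrapower, and Lemma~\ref{lem:pebble} holds for all internal $w$-programs with standard $w$.

Let $\D$ arise from $\M$ by deleting the triples with a bad node and a standard layer. By Lemma~\ref{lem:pebble}, $\D$ is closed under all functions, including the defined ones at nonstandard arguments. As a substructure it satisfies (\ref{a1})--(\ref{a9}), and by construction it satisfies (\ref{a10}). Hence $S_d(\nu)$ is false in $\D$.

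\subsection{Induction in the Structure}

For finite tuples of nodes, write $\bar x\approx_e\bar y$ if $\bar x\mapsto\bar y$ extends to an isomorphism between their closures under parents that preserves the kinds of all nodes of height at most $e$.

If $e<h$ and $\bar x\approx_{e+1}\bar y$, then for every $\bar x'$ there is $\bar y'$ with $\bar x\bar x'\approx_e\bar y\bar y'$ such that all new roots on the right have kind $A$. To see this, map the new nodes to fresh nodes from the roots down. Keep the kind at heights at most $e$, and choose kind $A$ above. This is possible because a node of kind $B$ and height at most $e$ has a parent of kind $A$, and the image of that parent has kind $A$ whether it is old or new. We call this the \emph{extension property}.

A \emph{galaxy} is a class of ${}^*\N$ modulo finite distance. The galaxies of $0$ and $\nu$ are \emph{special}. For finite tuples in $\D$, write $\bar a\sim_e\bar b$ if the following hold:
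\begin{itemize}
\item corresponding entries have the same shape and the same layer;
\item corresponding entries with layers in a special galaxy are identical;
\item for each other galaxy, the nodes of the entries with layers in it are $\approx_e$-related.
\end{itemize}
For nonstandard $\rho\leq\nu/2$, let $X_\rho$ consist of all individuals except the triples with a bad node and a layer at most $\rho$. These sets are internal, and they form a chain whose union is the set of individuals of $\D$.

\begin{lemma}\label{lem:ef}
\begin{enumerate}
\item[(a)] Internal $w$-programs with standard $w$ preserve $\sim_e$ and map $X_\rho$ into $X_{\rho-1}$.
\item[(b)] $\sim_0$-related tuples satisfy the same atoms with constant predicate symbols.
\item[(c)] If $e<h$ and $\bar a\sim_{e+1}\bar b$, then for every $\bar a'$ there is $\bar b'$ with $\bar a\bar a'\sim_e\bar b\bar b'$.
\item[(d)] For $\bar a$ in $X_\rho$ and $\bar a'$ in $\D$, there is $\bar b'$ in $X_{\lfloor\rho/2\rfloor}$ with $\bar a\bar a'\sim_d\bar a\bar b'$.
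\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:pebble}, a result lies in the same tree as its origin, and its layer differs by at most $1$. Outside the special galaxies it even has the same node, because $b$ acts trivially there.

(b) By (a) it suffices to consider variables as arguments. Outside the special galaxies, the truth of an atom depends only on shapes, layers, heights, kinds of leaves, and equality and parenthood of nodes within one galaxy.

(c) Copy the entries in special galaxies, and use the extension property in each other galaxy. No triple has been deleted from these galaxies.

(d) Consider a galaxy that contains a nonstandard number at most $\rho/2$. All its elements are below $\rho$, so the entries of $\bar a$ in it have no bad node. Apply the extension property to the identity on these entries. All roots on the right then have kind $A$, so no bad node occurs there. Copy all other entries of $\bar a'$; they already lie in $X_{\lfloor\rho/2\rfloor}$.
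\end{proof}

\begin{lemma}\label{lem:int}
The defined predicates can be interpreted in $\D$ so that their rules hold and every $\chi(\bar m,\bar x)\in L_e$ with $e\leq h$ has the following properties.
\begin{enumerate}
\item[(i)] For all numeric values $\bar m$, the truth of $\chi$ is invariant under $\sim_e$.
\item[(ii)] For each $\rho$, the set of all $(\bar m,\bar a)$ with $\bar a$ in $X_\rho$ and $\D\models\chi(\bar m,\bar a)$ is internal.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction along the order of the definitions, and within it induction on formulas. Atoms with constant predicates are covered by Lemma~\ref{lem:ef}(b) and \L o\'s's theorem. Both properties are preserved by connectives and numeric quantifiers.

For $\exists\bar y\chi$ with $\chi\in L_{e-1}$, property (i) follows from Lemma~\ref{lem:ef}(c). For (ii), Lemma~\ref{lem:ef}(d) and the invariance of $\chi$ allow us to restrict $\bar y$ to the internal set $X_{\lfloor\rho/2\rfloor}$. On this set $\chi$ is internal. Universal blocks are dual.

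Let $\hat P$ have level $e\leq h$. Its recursive calls contain no bound variables. Hence $\Phi_1$ is equivalent to a Boolean combination of these calls and of the formulas obtained from $\Phi_1$ by replacing each call by $\top$ or $\bot$. The latter formulas and $\Phi_0$ satisfy (i) and (ii); call them the \emph{components}.

For numeric arguments in ${}^*\N$, unfolding $\hat P$ gives an internal Boolean combination of components. Each recursive call updates the arguments by fixed terms. So the components are applied to results of internal $w$-programs, for a standard $w$ that depends only on $\hat P$. On inputs from $X_\rho$, these results lie in $X_{\rho-1}$. The combination can therefore be evaluated internally, and the outcome does not depend on $\rho$. This defines $\hat P$ in accordance with its rules. Properties (i) and (ii) for all $\hat P$-atoms follow from Lemma~\ref{lem:ef}(a).

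If $\hat P$ has level above $h$, any interpretation satisfying its rules will do. Each instance of a rule determines one value with first argument $m$ from finitely many values with first argument $m-1$, or outright if $m=0$. So every finite set of instances is solvable, and propositional compactness gives an interpretation.
\end{proof}

\begin{theorem}\label{thm:hier}
Suppose that no definition is binding, and let $d\geq1$.
\begin{enumerate}
\item[(a)] The Horn sequent $S_d(n)$ has a one-parameter proof schema of level $d+1$. It has no proof schema of level at most $d$, with any number of parameters.
\item[(b)] It has no proof schema with quantifier-free definitions and cut formulas of level at most $d$.
\item[(c)] It has no \LKT-proof with invariants of level at most $d+1$, even with arbitrary cuts.
\end{enumerate}
\end{theorem}
\begin{proof}
Any finitely many individuals of $\D$ lie in some $X_\rho$. By Lemma~\ref{lem:int}(ii), $\D$ therefore satisfies induction for $L_h$ with parameters. Its numeric sort satisfies true arithmetic, and $S_d(\nu)$ is false in it. This proves (c).

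The schema in (a) is given by Proposition~\ref{prop:upper}. Suppose that there were a schema of level at most $d$. Close each of its sequents $S_i(n,\bar x)$ universally over $\bar x$. The resulting formulas are in $L_h$. Going from the last proof symbol to the first, induction on $n$ shows that they are true in $\D$ for all $n$. For $i=1$ and $n=\nu$ this is a contradiction.

For (b), discard all unused proof symbols. Every formula occurrence is then an ancestor, possibly across links, of a cut formula or of a formula of $S_d$. With quantifier-free definitions, neither $\mathcal E$-steps nor replacements of terms change the level. Passing to subformulas does not increase it. So the schema would have level at most $d$, contrary to (a).
\end{proof}

\section{Open Problems}

Our reduction uses equality, both in the transitions and in the passage to one parameter, even if the given schema does not. We do not know whether Theorem~\ref{thm:main} holds in equality-free logic with function symbols. We have also given no bound on the size of the new schema. That schema interprets coded certificates, and for the analysis of mathematical proofs one would prefer a version that keeps the recursive structure of the input visible.

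Certificates are derivations from Horn clauses, and by Theorem~\ref{thm:main} their provable existence characterizes provability by schemata. It would be interesting to use them as the basis of a refutation calculus for schematic CERES that needs no Skolemization. Finally, Corollary~\ref{cor:full} allows numeric quantifiers in lemmas only, and end-sequents containing them remain to be treated.

\end{document}
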